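# An Iterated Logarithm Law for Randomized Hessian Estimation

Claude

*Autonomous unpublished manuscript*

Key words: derivative-free optimization, Hessian estimation, almost sure convergence, conjugate directions, random projections

AMS Subject Classification: 90C56, 90C53, 60F15

**Abstract**

We determine the almost sure accuracy of the randomized Hessian estimator of Leventhal and Lewis, in any fixed dimension $n\ge2$, when its curvature measurements are inexact. Suppose the measurement errors do not anticipate future directions and are bounded by numbers $\delta_k$ with $\delta_{k+1}/\delta_k=1+O(1/k)$. Then the estimation error is almost surely at most $(2+o(1))\delta_k\sqrt{\log k/\log\log k}$, and the constant 2 is attained. In particular, the estimates can be almost surely unbounded while the underlying Hessians converge. Finite differencing at a fixed point with a fixed step produces growth of order $\sqrt{\log k/\log\log k}$, unless the second difference is a quadratic form in the direction. Finally, for strongly convex $C^2$ functions and exact line searches, we give a continuity condition on the Hessian under which the associated conjugate directions method is almost surely $n$-step superlinearly convergent. An example in the plane shows that the condition is sharp.

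## 1 Introduction and Motivation

A Hessian can be learned one direction at a time. In the scheme of Leventhal and Lewis [7], one draws a uniformly random unit vector $d_k$, measures the curvature $y_k$ in that direction, and sets

$$B_{k+1}=B_k+(y_k-d_k^TB_kd_k)d_kd_k^T.\tag{1.1}$$

For exact measurements $y_k=d_k^THd_k$, their Theorem 2.3 gives, in the Frobenius norm,

$$\mathbf E[\|B_{k+1}-H\|^2\mid B_k]\le\Big(1-\frac2{n(n+2)}\Big)\|B_k-H\|^2,\tag{1.2}$$

and they deduce that $B_k\to H$ almost surely. This yields almost sure $n$-step superlinear convergence of a conjugate directions method on strictly convex quadratics.

For other functions, the measurements differ from $d_k^THd_k$ because the iterates move and because finite differences are inexact. Theorem 2.5 of [7] allows a convergent sequence of Hessians, but it concludes only that $B_k$ converges in mean square. Does the almost sure conclusion survive? We show that in general it does not, and we measure the loss exactly.

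The update was studied further by Stich, Müller and Gärtner [13]. Maritan, Dey and Schenato [8, 9] use it with finite differences and bound its error at a given iteration with high probability. It is also an instance of the randomized Kaczmarz method, whose expected error under noise was bounded by Needell [11]. These results do not determine the extremes of an infinite run. For finitely many equations, Kaczmarz iterates are bounded in any order [10]; see [1] for projections onto lines. Equation 1.1, however, draws on a continuum of equations.

Our results are asymptotic, with $n$ fixed, and are governed by the function

$$\ell(t)=\sqrt{\frac{\log t}{\log\log t}}\quad(t\ge16),\qquad \ell_k=\ell(\max\{k,16\}).$$

Since $\ell_k$ grows very slowly, they describe what can be guaranteed, and do not predict trouble in short runs.

The paper is organized as follows. Section 2 shows that measurement errors are amplified by a factor of at most $(2+o(1))\ell_k$, that this factor is attained, and hence when almost sure convergence can be guaranteed. Section 3 treats finite differences. Section 4 finds the smoothness needed by the conjugate directions method, and shows that a suitable finite set of directions removes the difficulty.

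To see where the constant comes from, consider the following heuristic. An error of size $\delta$ can add about $\delta^2$ to $\|B_k-H\|^2$, provided $d_k^T(B_k-H)d_k$ is small. For a typical error matrix of large norm $R$, this has probability of order at most $1/R$. For the rank-one matrix $Ruu^T$, it has probability of order $R^{-1/2}$. A run of $m$ such steps should therefore reach $R=\delta\sqrt m$ with probability about $m^{-m/4}$. The longest run in $k$ iterations then has $m\approx4\ell_k^2$, giving $R\approx2\delta\ell_k$. The main task is to show that the error can stay nearly rank-one throughout the run while gaining almost $\delta^2$ per step.

## 2 An Iterated Logarithm Law

Fix $n\ge2$. Let $S$ be the unit sphere in $\mathbf R^n$, and $\mathbf S^n$ the space of symmetric matrices, with the trace inner product, Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_2$. Fix $H\in\mathbf S^n$, and write

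$$\eta_k=y_k-d_k^THd_k,\qquad E_k=B_k-H.$$

We work with a filtration $(\mathcal F_k)$ such that $B_0$ is $\mathcal F_0$-measurable, $d_k$ is uniform on $S$ and independent of $\mathcal F_k$, and $d_k,\eta_k$ are $\mathcal F_{k+1}$-measurable. Thus the *noise* $\eta_k$ may depend on the past and on the current direction.

In terms of the orthogonal projections $P_kX=X-(d_k^TXd_k)d_kd_k^T$, the update reads

$$E_{k+1}=P_kE_k+\eta_kd_kd_k^T,\tag{2.1}$$

so

$$\|E_{k+1}\|^2=\|E_k\|^2-(d_k^TE_kd_k)^2+\eta_k^2.\tag{2.2}$$

By linearity, two solutions of Equation 2.1 with the same directions satisfy

$$\|E_{j+m}-E'_{j+m}\|\le\|E_j-E'_j\|+\sqrt m\max_{j\le i<j+m}|\eta_i-\eta_i'|.\tag{2.3}$$

Expanding the recursion gives, for any $X\in\mathbf S^n$,

$$\langle X,E_k\rangle=\langle X,P_{k-1}\cdots P_jE_j\rangle+\sum_{i=j}^{k-1}\eta_i\,d_i^T(P_{i+1}\cdots P_{k-1}X)d_i.\tag{2.4}$$

Finally, iterating Inequality 1.2 and summing over an orthonormal basis of $\mathbf S^n$ bounds the operator norm of a product:

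$$\mathbf E\|P_{j+m-1}\cdots P_j\|_{\rm op}^2\le n^2\Big(1-\frac2{n(n+2)}\Big)^m.\tag{2.5}$$

### The Upper Bound

We begin with an elementary anti-concentration estimate; see [2] for much more general ones.

**Lemma 2.6** *There is a constant $C$, depending only on $n$, such that for $d$ uniform on $S$, any $s>0$, and any nonzero homogeneous polynomial $p$ of degree $q\in\{2,4\}$,*

$$\mathrm{pr}\{|p(d)|\le s\max_S|p|\}\le Cs^{1/q}.$$

*Moreover, $\mathrm{pr}\{|d^TXd|\le s\|X\|\}\le C\sqrt s$ for nonzero $X\in\mathbf S^n$.*

**Proof** Assume $\max_S|p|=|p(e)|=1$, where $e\in S$. Write $d=z/\|z\|$ with $z$ uniform in the unit ball, so $|p(z)|\le|p(d)|$. On any line parallel to $e$, the polynomial $p$ has degree $q$ and leading coefficient $\pm1$. Hence $|p|\le s$ only within distance $s^{1/q}$ of one of its $q$ complex roots. Fubini's theorem gives the first claim. The second follows, after enlarging $C$, from $\|X\|\le\sqrt n\|X\|_2$. $\square$

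The next proof is an exponential drift argument in the manner of [5].

**Lemma 2.7** *If $E_0=0$ and $|\eta_k|\le1$ for all $k$, then as $z\to\infty$, uniformly in $k$ and in the noise,*

$$\mathrm{pr}\{\|E_k\|^2\ge z\}\le\exp\big(-(\tfrac14-o(1))z\log z\big).$$

**Proof** Let $Z_k=\|E_k\|^2$ and $\theta\ge1$. When $Z_k>0$, Lemma 2.6 gives

$$\mathbf E[e^{-\theta(d_k^TE_kd_k)^2}\mid\mathcal F_k]\le\int_0^\infty e^{-w}C\Big(\frac w{\theta Z_k}\Big)^{1/4}dw\le CZ_k^{-1/4}.$$

Put $z_\theta=(2Ce^\theta)^4$. Separating the cases $Z_k\ge z_\theta$ and $Z_k<z_\theta$ in Equation 2.2 shows that

$$\mathbf E[e^{\theta Z_{k+1}}\mid\mathcal F_k]\le\tfrac12e^{\theta Z_k}+e^{\theta(z_\theta+1)}.$$

By induction and Markov's inequality, $\mathrm{pr}\{Z_k\ge z\}\le2e^{-\theta(z-z_\theta-1)}$. Now choose $\theta$ so that $z_\theta=z/\log z$, whence $\theta\sim\frac14\log z$. $\square$

Call a deterministic positive sequence $(\delta_k)$ *regular* if $\delta_{k+1}/\delta_k=1+O(1/k)$. Constants, powers of $k+1$ and powers of $\ell_k$ are regular.

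**Theorem 2.8** *For any regular sequence $(\delta_k)$ and any $Q\in\mathbf S^n$, almost surely*

$$\limsup_k\frac{\|E_k\|}{\delta_k\ell_k}\le2\limsup_k\Big|\frac{\eta_k}{\delta_k}-d_k^TQd_k\Big|.$$

**Proof** Fix a rational $c>0$, and for large $k$ put $j=k-\lceil\sqrt k\rceil$. The matrices $E_i-\delta_kQ$, for $j\le i\le k$, satisfy Equation 2.1 with noise $\eta_i-\delta_kd_i^TQd_i$. Truncate this noise to $[-c\delta_k,c\delta_k]$, and let $F_k$ be the value at time $k$ of the resulting solution started from zero at time $j$. For any $\varepsilon>0$, Lemma 2.7 gives

$$\mathrm{pr}\{\|F_k\|^2\ge(4+\varepsilon)c^2\delta_k^2\ell_k^2\}\le k^{-1-\varepsilon/4+o(1)}.$$

By the Borel–Cantelli lemma, $\limsup\|F_k\|/(\delta_k\ell_k)\le2c$ almost surely.

Now consider the event that the limit superior on the right of the theorem is less than $c$. Since $\delta_i/\delta_k\to1$ uniformly for $j\le i\le k$, the truncation is eventually inactive, and then

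$$E_k=\delta_kQ+F_k+P_{k-1}\cdots P_j(E_j-\delta_kQ).$$

Regularity bounds $\delta_k$ above and below by powers of $k$, so $\|E_j\|$ grows at most polynomially by Equation 2.2. By Inequality 2.5 and Borel–Cantelli, the norm of the product almost surely decays faster than any power of $k$. The last term is thus $o(\delta_k)$, and the result follows. $\square$

### The Lower Bound

For $u\in S$, a continuous function $\phi$ on $S$, and $Y\in\mathbf S^n$, define

$$\rho_u(\phi,Y)=\max_{w\in S\cap u^\perp}|\phi(w)-w^TYw|.$$

The following lemma constructs the runs described in Section 1. Its potential function is modeled on the drift-plus-penalty method [12].

**Lemma 2.9** *Let $\Phi$ be an equicontinuous family of functions $S\to[-1,1]$, let $u\in S$, and let $0<\gamma'<\gamma$. There is $a>0$ such that for every large even $m$ there is a measurable rule with the following properties.*

*(a) For $j<m$, given $\phi_0,\dots,\phi_j\in\Phi$ and directions $d_i\in\Omega_i$ for $i<j$, the rule specifies a set $\Omega_j\subset S$ of probability at least $am^{-1/4}$.*

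*(b) Suppose $d_j\in\Omega_j$ for all $j<m$, and for all even $j<m$,*

$$\rho_u(\phi_j,Y)^2+\rho_u(\phi_{j+1},Y)^2\ge2\gamma^2\quad\text{for all }Y\in\mathbf S^n.\tag{2.10}$$

*Then the solution $F$ of Equation 2.1 with $F_0=0$ and noise $\phi_j(d_j)$ satisfies $u^TF_mu\ge\gamma'\sqrt m$.*

**Proof** Fix a small $\varepsilon\in(0,\frac12)$ and set $L=20\sqrt n/\varepsilon$. Asymptotic notation refers to $m\to\infty$, and depends only on $n,\Phi,\varepsilon$. We follow an auxiliary solution with the same directions and noise, written in block form for $\mathbf Ru\oplus u^\perp$:

$$G_j=\begin{pmatrix}R_j&b_j^T\\b_j&W_j\end{pmatrix},\qquad R_0=\varepsilon\sqrt m,\quad b_0=0,\quad W_0=-LI.$$

Let $Y_j=\varepsilon(W_j+LI)$. We maintain inductively the bounds

$$\|Y_j\|\le8\sqrt n,\qquad\|b_j\|^2\le\frac{400nL}{\varepsilon\sqrt m}\,j,\qquad\frac\varepsilon2\sqrt m\le R_j\le2\sqrt m.\tag{2.11}$$

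*The rule.* Write a uniform direction as $d=(tu+w)/\sqrt{1+t^2}$. Then $w$ is uniform on $S\cap u^\perp$, and $t$ is independent of $w$, with density proportional to $(1+t^2)^{-n/2}$. Define

$$r=\phi_j(w)-w^TY_jw,\qquad\beta=b_j^Tw,\qquad\kappa=w^T(Y_j-W_j)w,\qquad h(t)=R_jt^2+2\beta t-\kappa.$$

Let $\sigma$ be the sign of $r$, with $\sigma=1$ if $r=0$. The set $\Omega_j$ consists of the directions satisfying

$$|r|\ge\rho_u(\phi_j,Y_j)-\varepsilon,\qquad\sigma t\beta\le0,\qquad\varepsilon^2/2\le-\sigma h(t)\le\varepsilon^2.\tag{2.12}$$

By equicontinuity and the bound on $Y_j$, the first condition holds with probability bounded away from zero. The bounds (2.11) also give $0.6L\le\kappa\le1.4L$ and $\beta=O(m^{1/4})$. As a polynomial in $m^{1/4}t$, therefore, $h$ has bounded coefficients, leading coefficient at least $\varepsilon/2$, and constant term below $-1$. Hence the third condition forces $t=O(m^{-1/4})$, and it holds on a subset of each half-line of length at least a constant times $m^{-1/4}$. The second condition allows at least one half-line. This proves (a), subject to the induction.

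*One step.* Take $d=d_j\in\Omega_j$, and put $z=w/\sqrt{1+t^2}$, $y=z^TY_jz$ and $g=h(t)/(1+t^2)$. Then $d^TG_jd=y+g$ and $G_{j+1}=G_j+c_jdd^T$, where

$$c_j=\phi_j(d)-y-g=r-h(t)+o(1).$$

For large $m$, it follows that $\sigma c_j\ge|r|$. Also $|c_j+y|\le2$, so $|c_j|\le10\sqrt n$.

Since $Y_{j+1}=Y_j+\varepsilon c_jzz^T$, we have

$$\|Y_{j+1}\|^2-\|Y_j\|^2\le\varepsilon(2c_jy+\varepsilon c_j^2)\le\varepsilon(4-y^2).\tag{2.13}$$

If $\|Y_j\|\ge7\sqrt n$, then $\rho_u(\phi_j,Y_j)\ge6$, so $|w^TY_jw|\ge4$ and $|y|\ge2$, and the norm does not increase. Otherwise $\|Y_{j+1}\|^2\le49n+2$. Either way, the first bound in (2.11) persists.

Next, $b_{j+1}=b_j+c_jtw/(1+t^2)$. The conditions (2.12) give $c_jt\beta\le0$ and $R_jt^2\le2|t\beta|+2L$. Since $|c_j|\le R_j$ for large $m$,

$$\|b_{j+1}\|^2-\|b_j\|^2\le\frac{-2|c_jt\beta|+c_j^2t^2}{1+t^2}\le\frac{2Lc_j^2}{R_j}\le\frac{400nL}{\varepsilon\sqrt m},$$

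which proves the second bound.

For the third, let $V_j=\|G_j\|^2-\|Y_j\|^2/\varepsilon$. We have $\|G_{j+1}\|^2-\|G_j\|^2=2c_j(y+g)+c_j^2$ and $|g|\le\varepsilon^2$, so Inequality 2.13 yields

$$V_{j+1}-V_j\ge(1-\varepsilon)c_j^2+2c_jg\ge(1-2\varepsilon)c_j^2-\varepsilon^3.$$

Now $V_0\ge\varepsilon^2m$, and the first two bounds give $V_{j+1}=R_{j+1}^2+O(\sqrt m)$. Thus, for large $m$,

$$R_{j+1}^2\ge\tfrac14\varepsilon^2m+(1-2\varepsilon)\sum_{i\le j}c_i^2.\tag{2.14}$$

As $|R_{j+1}-R_j|\le|c_j|$, the number $R_{j+1}$ is positive. Equation 2.2 gives $R_{j+1}^2\le\|G_0\|^2+m\le4m$, completing the induction.

*The gain.* We know $|c_j|\ge\rho_u(\phi_j,Y_j)-\varepsilon$ and $\|Y_{j+1}-Y_j\|\le10\sqrt n\,\varepsilon$. Applying Inequality 2.10 with $Y=Y_j$ shows that $c_j^2+c_{j+1}^2\ge2(\gamma-11\sqrt n\,\varepsilon)^2$ for even $j$. Since $\|F_m-G_m\|\le\|G_0\|\le2\varepsilon\sqrt m$, Inequality 2.14 gives

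$$u^TF_mu\ge\big(\sqrt{1-2\varepsilon}\,(\gamma-11\sqrt n\,\varepsilon)-2\varepsilon\big)\sqrt m.$$

This proves (b) if $\varepsilon$ is small enough. $\square$

We locate such runs by a block argument of Erdős–Rényi type [3].

**Lemma 2.15** *Suppose $(\delta_k)$ is regular and $\eta_k=\delta_k(\phi_k(d_k)+o(1))$ almost surely, where the $\phi_k$ are deterministic continuous functions with $\phi_{k+2}=\phi_k$. Let $F$ solve Equation 2.1 with $F_0=0$ and noise $\phi_k(d_k)$. Suppose $\|X\|=1$, $\gamma,\theta>0$, and*

$$\mathrm{pr}\{\langle X,F_m\rangle\ge\gamma\sqrt m\}\ge m^{-\theta m}$$

*for all large even $m$. Then almost surely*

$$\liminf_K\max_{K\le k\le2K}\frac{\langle X,E_k\rangle}{\delta_k\ell_k}\ge\frac\gamma{\sqrt\theta}.$$

**Proof** Fix $\varepsilon\in(0,1)$. By Inequality 2.5, there is an even $T$ such that a product of $T$ consecutive projections has norm at most $\varepsilon$ with probability at least $\frac12$. Choose an even $m\sim(1-\varepsilon)\ell_K^2/\theta$.

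The interval $[K,2K]$ contains $K^{1-o(1)}$ disjoint blocks of $T+m$ steps starting at even times. Call a block *good* if its first $T$ directions give this contraction and its last $m$ directions realize the event in the hypothesis. Blocks are good independently, with probability at least $K^{-1+\varepsilon-o(1)}$. The probability that none is good is therefore summable in $K$, so almost surely a good block exists for every large $K$.

Let such a block run from $j$ to $k$. Within it, $\delta_i\sim\delta_k$ and $\ell_i\sim\ell_K$. Theorem 2.8 gives $\|E_j\|\le M\delta_k\ell_k$ for a constant $M$ depending only on $\phi_0,\phi_1$. Hence $\|E_{j+T}\|\le(\varepsilon M+o(1))\delta_k\ell_k$. Applying Inequality 2.3 to the last $m$ steps,

$$\langle X,E_k\rangle\ge\gamma\delta_k\sqrt m-(\varepsilon M+o(1))\delta_k\ell_k.$$

Now let $\varepsilon\downarrow0$. $\square$

Suppose the noise has the form in Lemma 2.15, and $\phi_0,\phi_1$ satisfy Inequality 2.10. After rescaling, Lemma 2.9 supplies the required probability for every $\gamma'<\gamma$ and $\theta>\frac14$. It applies equally to the functions $-\phi_k$. Thus, for either sign, almost surely

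$$\liminf_K\max_{K\le k\le2K}\frac{\pm u^TE_ku}{\delta_k\ell_k}\ge2\gamma.\tag{2.16}$$

We can now show that Theorem 2.8 is sharp. Write

$$M_K=\max_{K\le k\le2K}\frac{\|E_k\|}{\delta_k\ell_k}.$$

**Theorem 2.17** *Let $(\delta_k)$ be regular, and take exact measurements $y_k=d_k^TH_kd_k$ of the matrices $H_k=H+(-1)^k\delta_kI$. Then $M_K\to2$ almost surely. The same holds with the spectral norm in place of the Frobenius norm.*

**Proof** Here $\phi_k\equiv(-1)^k$. Since $(1-y)^2+(1+y)^2\ge2$, Inequality 2.10 holds with $\gamma=1$. Combine Inequality 2.16 with Theorem 2.8 for $Q=0$. $\square$

**Corollary 2.18** *Let $(\delta_k)$ be regular. If $\delta_k\ell_k\to0$, then $B_k\to H$ almost surely whenever $y_k=d_k^TH_kd_k$ for $\mathcal F_k$-measurable matrices with $\|H_k-H\|_2\le\delta_k$. Otherwise, there is a deterministic sequence of such matrices for which $B_k\to H$ has probability zero.*

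**Proof** The first claim follows from Theorem 2.8. For the second, use Theorem 2.17, noting that $\delta_k\ell_k/(\delta_K\ell_K)$ is bounded away from zero for $K\le k\le2K$. $\square$

For example, take $\delta_k=\ell_k^{-1/2}$ in Theorem 2.17, with $B_0$ deterministic. Then $H_k\to H$, and $B_k\to H$ in mean square by [7, Theorem 2.5], yet $(B_k)$ is almost surely unbounded.

## 3 Finite Differences

The noise in Theorem 2.17 alternates in time. A finite-difference error is instead a fixed function of the direction, but we now show that it has the same effect. For a continuous even function $\phi$ on $S$, define

$$\Delta(\phi)=\min_{Q\in\mathbf S^n}\max_{d\in S}|\phi(d)-d^TQd|,\qquad\Delta'(\phi)=\sup_{u\in S}\min_{Y\in\mathbf S^n}\rho_u(\phi,Y).$$

When $n=2$ we always have $\Delta'(\phi)=0$, so the plane needs a different construction.

**Lemma 3.1** *If $n=2$ and $\Delta(\phi)>0$, then the probability bound assumed in Lemma 2.15 holds for $\phi_k=\phi$, $\theta=3$, and some $X$ and $\gamma>0$.*

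**Proof** Write $d=(\cos\frac\alpha2,\sin\frac\alpha2)$, and regard $\phi$ as a $2\pi$-periodic function of $\alpha$. In suitable orthonormal coordinates on $\mathbf S^2$, the matrix $dd^T$ is $a(\alpha)=(1,\cos\alpha,\sin\alpha)/\sqrt2$. The hypothesis thus says that $\phi$ has a nonzero Fourier coefficient of some order $l\ge2$.

The indefinite matrices of norm one form the surface

$$X=(-c,\cos\beta,\sin\beta)/N,\qquad c=\cos\psi,\quad N=\sqrt{1+c^2},\quad0<\psi<\pi.$$

The function $\langle X,a(\alpha)\rangle$ has simple zeros at $\alpha=\beta\pm\psi$, and the matrices $a_\pm=a(\beta\pm\psi)$ span the tangent plane at $X$. Writing $\mathrm dX=\xi_+a_++\xi_-a_-$, we find

$$\xi_++\xi_-=-\frac{\sqrt2\,\mathrm dc}{N^3},\qquad\xi_+-\xi_-=\frac{\sqrt2\,\mathrm d\beta}{N\sin\psi}.$$

We claim that the one-form $\Theta_\phi=\phi(\beta+\psi)\xi_++\phi(\beta-\psi)\xi_-$ has nonzero integral around some smooth loop. If not, all loop integrals also vanish for the translates of $\phi$, and hence, by averaging, for $e^{il\alpha}$. In terms of Chebyshev polynomials, the form for $e^{il\alpha}$ is

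$$\sqrt2\,e^{il\beta}\Big(\frac{iU_{l-1}(c)}N\,\mathrm d\beta-\frac{T_l(c)}{N^3}\,\mathrm dc\Big).$$

It is closed only if $(1+c^2)U_{l-1}'-cU_{l-1}=-lT_l$. The coefficients of $c^l$ on the two sides are $(l-2)2^{l-1}$ and $-l2^{l-1}$, which differ. This proves the claim. Let $X(s)$ be such a loop, with period one and integral $\Lambda\ne0$.

We now follow this loop by projections. For small $\xi$, there is an angle $\alpha$ near $\beta\pm\psi$, depending smoothly on $(X,\xi)$, with $\langle X,a(\alpha)\rangle=-\xi$. The corresponding projection sends $X$ to $X+\xi a_\pm+O(\xi^2)$. Apply one projection of each kind and normalize. The resulting map of the two parameters has invertible derivative at zero.

By the inverse function theorem and compactness, for every large integer $p$ there are two projections sending $X(i/p)$ to a positive multiple of $X((i+1)/p)$. Their parameters are $\xi_\pm(X'(i/p))/p+O(p^{-2})$, and the multiple is $1-O(p^{-2})$ by Pythagoras' theorem.

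Make $p$ circuits in this way, obtaining $X_0=X(0)$ and $X_{i+1}=X_i-(e_i^TX_ie_i)e_ie_i^T$ with $e_i\in S$, for $i<2p^2$. The norms $\|X_i\|$ stay bounded away from zero, and change by a factor $1-O(1/p)$ per circuit. Each circuit contributes to

$$-\sum_i\phi(e_i)\,e_i^TX_ie_i$$

its initial norm times $\Lambda+o(1)$, by convergence of Riemann sums. The whole sum therefore has the sign of $\Lambda$, and size at least a constant times $p$.

Given $m$, take $p=\lfloor\sqrt{m/2}\rfloor$, and use the directions $e_i$ in reverse order. Repeat the last direction to fill $m$ steps, which changes nothing. Equation 2.4 gives $\langle X,F_m\rangle\ge2\gamma\sqrt m$, for $X=-\mathrm{sign}(\Lambda)X(0)$ and a constant $\gamma>0$.

Finally, move each direction by at most $m^{-2}$. With the noise values held fixed, this changes $F_m$ by $O(m^{-1/2})$, since $\|F_j\|=O(\sqrt m)$. The noise values change by $o(1)$, which changes $F_m$ by $o(\sqrt m)$, by Inequality 2.3. These perturbed sequences have probability at least $m^{-3m}$ for large $m$. $\square$

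**Theorem 3.2** *Suppose $(\delta_k)$ is regular and $\eta_k=\delta_k(\phi(d_k)+o(1))$ almost surely, with $\phi$ continuous and even. Then almost surely*

$$2\Delta'(\phi)\le\liminf_KM_K\le\limsup_KM_K\le2\Delta(\phi),$$

*and $\liminf M_K>0$ if $\Delta(\phi)>0$. If $\phi$ is a quartic form, then*

$$\Delta'(\phi)\ge\frac{n(n-2)}{n^2-1}\Delta(\phi).$$

**Proof** The bounds on $M_K$ follow from Theorem 2.8 and Inequality 2.16. Positivity for $n=2$ follows from Lemmas 2.15 and 3.1. If $n\ge3$ and $\Delta'(\phi)=0$, then the continuous function $\|x\|^2\phi(x/\|x\|)$ is quadratic on every plane through the origin. It satisfies the parallelogram law, so it is a quadratic form by the Jordan–von Neumann argument [6]. Thus $\Delta(\phi)>0$ implies $\Delta'(\phi)>0$.

For the last claim, we may subtract a quadratic form on $S$ and assume that $\phi$ is a harmonic quartic. Fix $\tau>\Delta'(\phi)$. By compactness, we can choose matrices $Y_u$, measurable in $u$ and taking finitely many values, with $\rho_u(\phi,Y_u)\le\tau$. For $d\in S$, put $z=d-(u^Td)u$ and $s=\|z\|$. Then

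$$|s^2\phi(z/s)-z^TY_uz|\le\tau s^2.$$

Average over uniform $u$. The second term becomes a quadratic form in $d$. Given $s$, the vector $z/s$ is uniform on $\{v\in S:v^Td=s\}$. By the Funk–Hecke formula, the mean of $\phi$ on this set is

$$\phi(d)\,\frac{(n+2)(n+4)s^4-6(n+2)s^2+3}{n^2-1}.$$

Since $\mathbf E[s^{2j}]=\prod_{i=0}^{j-1}\frac{n-1+2i}{n+2i}$, the first term averages to $\frac{n-2}{n+1}\phi(d)$. Hence $\frac{n-2}{n+1}\Delta(\phi)\le\frac{n-1}n\tau$, as required. $\square$

**Corollary 3.3** *Fix a continuous function $f$ and a point $x$, and take*

$$y_k=\frac{f(x+\mu_kd_k)-2f(x)+f(x-\mu_kd_k)}{\mu_k^2}.$$

*(a) Suppose $\mu_k=\mu>0$ is constant, and the second difference does not agree on $S$ with a quadratic form. Then almost surely $\max_{k\le K}\|B_k\|$ has exact order $\ell_K$. If $n\ge3$, then also $\liminf\lambda_{\min}(B_k)=-\infty$ almost surely.*

*(b) Suppose $f$ is $C^4$, the quartic $D^4f(x)[d]^4$ does not agree on $S$ with a quadratic form, and $(\mu_k)$ is regular and tends to zero. Then $B_k\to\nabla^2f(x)$ has probability one if $\mu_k^2\ell_k\to0$, and probability zero otherwise.*

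**Proof** For (a), apply Theorem 3.2 and Inequality 2.16 with $H=0$, $\delta_k=1$ and $\phi$ the second difference. For (b), Taylor's theorem lets us apply Theorem 3.2 with $H=\nabla^2f(x)$, $\delta_k=\mu_k^2$ and $\phi(d)=D^4f(x)[d]^4/12$. Conclude as in Corollary 2.18. $\square$

As an example, let $n\ge3$, $f(x)=\|x\|^2+x_1^4$ and $x=0$, so the second difference is $2+2\mu^2d_1^4$. The function $d_1^4-d_1^2+\frac18$ is bounded by $\frac18$ in absolute value, and it equioscillates as $\frac18\cos4\vartheta$ on any great circle through the first coordinate axis. Thus $\Delta=\Delta'=\mu^2/4$, and almost surely

$$\max_{k\le K}\|B_k\|\sim\frac{\mu^2}2\sqrt{\frac{\log K}{\log\log K}}.$$

## 4 Applications to Algorithms

### Conjugate Directions, Revisited

Let $f$ be strongly convex and $C^2$, with minimizer $x^*$, and put $H=\nabla^2f(x^*)$. We consider Algorithm 3.1 of [7], with exact line searches and exact directional second derivatives.

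**Algorithm 4.1** *Fix $x_0$, $B_0$ and unit vectors $v_{-n+1},\dots,v_{-1}$. For $k=0,1,2,\dots$*

1. *Choose, by a fixed measurable rule, a unit vector $v_k$ with $v_k^TB_kv_j=0$ for $k-n<j<k$.*
2. *Let $x_{k+1}$ minimize $f$ on $x_k+\mathbf Rv_k$.*
3. *Apply Equation 1.1 with $y_k=d_k^TH_kd_k$, where $H_k=\nabla^2f(x_{k+1})$.*

Write $r_k=\|x_k-x^*\|$ and $D_k=B_k-H_k$. Convergence is *$m$-step superlinear* if $r_{k+m}=o(r_k)$. The next lemma adapts the proofs of Theorems 2.5 and 3.6 of [7].

**Lemma 4.2** *Almost surely $r_k^{1/k}\to0$, and the convergence is $n$-step superlinear if $B_k\to H$.*

**Proof** The iterates stay in a compact level set, and strong convexity gives $x_{k+1}-x_k\to0$. Hence $H_{k+1}-H_k\to0$ boundedly. Since $D_{k+1}=P_kD_k+H_k-H_{k+1}$, Inequality 1.2 shows that $D_k\to0$ in mean square.

Almost surely, then, there is a subsequence along which $D_k,\dots,D_{k+n-1}$ tend to zero, $x_k$ tends to some $\bar x$, and $v_k,\dots,v_{k+n-1}$ converge. The limiting directions are $\nabla^2f(\bar x)$-conjugate, so they form a basis, and they are all orthogonal to $\nabla f(\bar x)$. Thus $\bar x=x^*$. Since $f(x_k)$ is nonincreasing, $x_k\to x^*$.

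On the level set, $f(x)-f(x^*)$ is comparable to $\|x-x^*\|^2$, so $r_j=O(r_k)$ uniformly for $j\ge k$. Let $\varepsilon_k=\max_{k\le j<k+n}\|E_j\|$. Conjugacy gives $|v_i^THv_j|\le\varepsilon_k$ for $k\le i<j<k+n$, and the line search gives $v_i^TH(x_{i+1}-x^*)=o(r_k)$. Adding the subsequent steps,

$$v_i^TH(x_{k+n}-x^*)=(O(\varepsilon_k)+o(1))r_k\qquad(k\le i<k+n).$$

The matrix $V=[v_k,\dots,v_{k+n-1}]$ satisfies $V^THV\succeq(\lambda_{\min}(H)-n\varepsilon_k)I$, so its inverse is bounded when $\varepsilon_k$ is small. For such $k$,

$$r_{k+n}\le(O(\varepsilon_k)+o(1))r_k,\tag{4.3}$$

which proves the second claim.

By Lemma 2.6, there is $s>0$ such that $|d^TXd|>s\|X\|$ with probability at least $\frac12$ for every $X\ne0$. Fix $\varepsilon>0$, and let $J_k$ be the indicator of $|d_k^TE_kd_k|>s\varepsilon$. Since $\eta_k\to0$, summing Equation 2.2 gives $\sum_{k<K}J_k=o(K)$. On the other hand, $\mathbf E[J_k\mid\mathcal F_k]\ge\frac12$ whenever $\|E_k\|>\varepsilon$. By the strong law for bounded martingale differences, those times have density zero. Inequality 4.3 now shows that $f(x_k)-f(x^*)$ contracts by any prescribed factor in a proportion tending to one of the successive $n$-step cycles. It never increases, so $r_k^{1/k}\to0$. $\square$

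Define the modulus $\omega(r)=\max_{\|x-x^*\|\le r}\|\nabla^2f(x)-H\|_2$.

**Theorem 4.4** *If $f$ is strongly convex and $C^2$, and*

$$\omega(r)=o\left(\sqrt{\frac{\log\log\log(1/r)}{\log\log(1/r)}}\right)\quad\text{as }r\downarrow0,\tag{4.5}$$

*then, for any initial data, almost surely $B_k\to\nabla^2f(x^*)$ and Algorithm 4.1 is $n$-step superlinearly convergent.*

**Proof** By Lemma 4.2, eventually $|\eta_k|\le\omega(e^{-k})=o(1/\ell_k)$. Theorem 2.8 with $\delta_k=1/\ell_k$ and $Q=0$ gives $E_k\to0$. Now apply Lemma 4.2 again. $\square$

Newton's method is locally superlinearly convergent on every strongly convex $C^2$ function. For Algorithm 4.1, in contrast, the rate in (4.5) cannot be relaxed.

**Theorem 4.6** *There is a strongly convex $C^2$ function on $\mathbf R^2$, satisfying (4.5) with $O$ in place of $o$, with the following property. For almost every choice of $(x_0,B_0,v_{-1})$, almost surely $B_k\not\to\nabla^2f(x^*)$, and Algorithm 4.1 is not $m$-step superlinearly convergent for any $m\ge1$.*

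**Proof** Let $\Psi$ be a $C^1$ function equal to one on $[0,1]$ and zero outside $(-1,2)$. Given signs $\zeta_j=\pm1$, define

$$g(t)=1+\sum_{j\ge j_0}\frac{\zeta_j}{\ell_j}\Psi(t-j),\qquad f(x)=\int_0^{\|x\|}r\,g\Big(\log\frac1r\Big)dr.$$

With $t=\log(1/\|x\|)$, we have $\nabla^2f(x)=g(t)I-g'(t)xx^T/\|x\|^2$. Choose $j_0$ so large that $\|\nabla^2f-I\|_2\le\frac12$ for all choices of signs. For large $t$, this norm is at most $C_0/\ell(t)$, with $C_0$ independent of the signs. Thus $f$ is strongly convex and $C^2$, with $x^*=0$, $H=I$ and the required modulus.

*Step 1: for any signs, it suffices to show $E_k\not\to0$.* Since $f$ is radial, $x_{k+1}$ is the orthogonal projection of $x_k$ onto $v_k^\perp$. Setting $\chi_k=|v_k^Tv_{k-1}|$, we get $r_{k+1}=\chi_kr_k$ for $k\ge1$. We assume $\chi_0>0$ and $x_1\ne0$, as holds for almost all initial data. The vector $v_k$ is an eigenvector of $H_k$ with eigenvalue at least $\frac12$. Hence $v_k^TB_kv_{k-1}=0$ implies

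$$\chi_k\le\|E_k\|\qquad\text{and}\qquad\chi_k\le2\|D_k\|.\tag{4.7}$$

Let $\bar v_k$ be a unit vector orthogonal to $v_k$, and consider the quartic form

$$p(d)=\bar v_k^T\big(\|d\|^4D_k-(d^TD_kd)dd^T\big)v_k.$$

The linear map $D_k\mapsto p$ is injective. Indeed, if $p\equiv0$, then evaluating at $v_k$ shows that the first term vanishes, and the second then forces $D_k=0$. By rotation invariance, $\max_S|p|\ge c\|D_k\|$ for an absolute constant $c>0$.

Since $p(d_k)=\bar v_k^TB_{k+1}v_k$ and $v_{k+1}\perp B_{k+1}v_k$, we have $\chi_{k+1}\ge|p(d_k)|/(2+\|D_k\|)$. Lemma 2.6 therefore gives an absolute constant $C_1$ such that, whenever $D_k\ne0$,

$$\mathrm{pr}\{\chi_{k+1}\le s\min(1,\|D_k\|)\mid\mathcal F_k\}\le C_1s^{1/4}.\tag{4.8}$$

By Inequalities 4.7 and 4.8, almost surely every $\chi_k$ is positive. Taking $s=k^{-8}$ shows that eventually $\chi_{k+1}\ge k^{-9}\chi_k$. Hence $t_k=\log(1/r_k)$ is $O(k^2\log k)$. Together with Lemma 4.2, this gives, almost surely,

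$$k\le t_k\le k^3\quad\text{for all large }k.\tag{4.9}$$

Now fix $s\in(0,1)$ with $C_1s^{1/4}\le\frac12$, and $\varepsilon\in(0,1)$. Whenever $\|D_k\|\ge\varepsilon$, there is conditional probability at least $2^{-m}$ that $\chi_{k+i}\ge\varepsilon(s/2)^i$ for $i=1,\dots,m$. Apply the conditional Borel–Cantelli lemma [14, §12.15] along each residue class modulo $m$. It shows that, almost surely, $D_k\not\to0$ implies $\limsup r_{k+m}/r_k>0$. Since $H_k\to I$, this completes the step.

*Step 2: choosing the signs.* Let the $\zeta_j$ be independent fair signs, independent of the directions, and reveal them only as needed. The point $x_{k+1}$ is determined by $d_0,\dots,d_{k-1}$ and $H_0,\dots,H_{k-1}$, which involve only signs with $j<t_k+1$. Call time $k$ *normal* if

$$k\le t_k\qquad\text{and}\qquad t_k+2\le t_{k+1}\le(k+1)^3.$$

Normality is known before the new signs in $H_k$ are revealed. By Inequalities 4.7 and 4.9, on the event $E_k\to0$, almost surely all large times are normal.

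Fix orthonormal vectors $u,w$, a large $K$, and a normal time $k\in[K,2K]$. The sign with index $j=\lfloor t_{k+1}\rfloor$ is new, and it contributes exactly $\zeta_jI/\ell_j$ to $H_k$. Also $\ell_j\le2\ell_K$. So, with conditional probability at least $\frac12$,

$$|w^T(H_k-H_{k-1})w|\ge\frac1{2\ell_K}.\tag{4.10}$$

Set $\delta=C_0/\ell_K$. At normal times, the function $\phi_k(d)=d^T(H_k-I)d/\delta$ lies in the equicontinuous family of quadratic forms bounded by one. Inequality 4.10 implies Inequality 2.10 for the pair $\phi_{k-1},\phi_k$, with $\gamma=1/(4C_0)$.

Divide $[K,2K]$ into blocks of even length $m\sim\ell_K^2$, discarding any remainder, and apply Lemma 2.9 to each with $\gamma'=\gamma/2$. Call a block *good* if, until its first abnormal time or its end, every direction lies in the prescribed set and Inequality 4.10 holds at the second time of each pair. Given the past, a block is good with probability at least

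$$(am^{-1/4}/2)^m=K^{-1/4+o(1)}.$$

Almost surely, therefore, there is a good block for every large $K$. If $E_k\to0$, that block eventually contains only normal times. Writing $j$ for its starting time, Lemma 2.9 and Inequality 2.3 give

$$\|E_j\|+\|E_{j+m}\|\ge\delta\gamma'\sqrt m\to\tfrac18,$$

a contradiction. So $E_k\to0$ has probability zero for each admissible choice of initial data. By Fubini's theorem, some fixed sequence of signs has this property for almost all initial data. $\square$

### Finitely Many Directions

Inequality 1.2 depends only on the fourth moments of $d_k$. By Carathéodory's theorem, some finitely supported distribution on $S$ has the same fourth moments as the uniform one. Such a distribution keeps the mean-square rate and removes the factor $\ell_k$.

We use a theorem of Güntürk and Thao [4]. Given finitely many subspaces of a Euclidean space, there is a constant $C$ such that every trajectory of successive orthogonal projections onto them satisfies $\sum_i\|X_{i+1}-X_i\|\le C\|X_0\|$.

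**Proposition 4.11** *Draw the $d_k$ instead from a finitely supported distribution on $S$ with the uniform fourth moments. Then $\limsup\|E_k\|\le C\limsup|\eta_k|$ almost surely, with $C$ depending only on the support. Moreover, Algorithm 4.1 is almost surely $n$-step superlinearly convergent on every strongly convex $C^2$ function.*

**Proof** In Equation 2.4, the coefficients of the $\eta_i$ are, up to sign, the step lengths of the trajectory $X,P_{k-1}X,P_{k-2}P_{k-1}X,\dots$. Hence

$$\|E_k\|\le\|P_{k-1}\cdots P_jE_j\|+C\sup_{i\ge j}|\eta_i|.$$

Let $k\to\infty$, using Inequality 2.5, and then let $j\to\infty$.

In Lemma 4.2, the proofs of $x_k\to x^*$ and of Inequality 4.3 used the distribution only through Inequality 1.2. Thus $\eta_k\to0$, so $E_k\to0$, and the second claim follows. $\square$

## 5 Conclusion

With uniformly random directions, noise bounded by a regular sequence is amplified along almost every run by at most $(2+o(1))\sqrt{\log k/\log\log k}$, and this is sharp in every fixed dimension $n\ge2$. The law determines when the mean-square theorem of Leventhal and Lewis has an almost sure counterpart. It also determines how fast a regular finite-difference step must shrink, and what modulus of continuity guarantees $n$-step superlinear convergence of their conjugate directions method on strongly convex functions.

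Two quantitative questions remain. For a general finite-difference error, we have found the order of growth but not its exact constant, although for quartic errors our bounds differ by a factor $1-O(1/n)$. We also do not know how small the constant in Proposition 4.11 can be made as a function of $n$.
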